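# Covert Quantum Learning Against General Adversaries, With Optimal Overhead

Claude

*Autonomous unpublished manuscript*

## Abstract

A learner who queries a remote quantum oracle wants the returned data to be correct, and wants whoever controls the channel to learn nothing about the oracle. Anand, Caro, Karchmer and Mutreja (2025) achieved both for phase states, at polynomial overhead, against adversaries that either see only one direction of the channel or are i.i.d. and have no quantum memory. They also proved that parities cannot be hidden from a general adversary.

We prove privacy against general adversaries, which are bidirectional and adaptive and have unlimited memory and computing power. The leakage is controlled by one parameter of the prior on the unknown function. This parameter is exponentially small for random functions and for random polynomials of any degree at least two. We obtain:

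- A protocol that acquires $m$ phase states, with infidelity $\varepsilon$ and soundness error $\delta$, from $O(m\log(1/\delta)/\varepsilon)$ queries. This is optimal. The previous bound against non-i.i.d. adversaries was $\tilde O(n^5m^6/(\delta^2\varepsilon^6))$.
- A combinatorial criterion for which linear concept classes the protocol can hide. When the criterion fails, one qubit of memory suffices for an attack.
- A cheat-sensitive algorithm for Forrelation whose query complexity is independent of $n$.
- An $O(n)$-query algorithm for Simon's problem against which every general adversary has advantage $2^{-\Omega(n)}$, even if it is willing to be caught.

## 1 Introduction

Many quantum speedups require coherent access to data. If the data are stored elsewhere, each query must cross a channel twice, and a party on that channel can corrupt the answer or use the query for itself.

**Covert Quantum Learning.** Building on the covert learning model of Canetti and Karchmer [CK21], Anand, Caro, Karchmer and Mutreja [ACKM25] formalized this situation. A learner has a public quantum phase oracle and a private classical membership oracle for $f:\{0,1\}^n\to\{0,1\}$. It wants $m$ certified copies of
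$$|\psi_f\rangle=2^{-n/2}\sum_x(-1)^{f(x)}|x\rangle$$
while keeping $f$ from the adversary. Their main results [ACKM25, Theorems 2 and 3] accomplish this against *unidirectional* adversaries, which touch only the oracle's responses, and against *i.i.d. ancilla-free* adversaries.

**The Obstacle of Quantum Memory.** These restrictions exclude a simple attack. The adversary stores the learner's query and sends its own. If $f$ is a parity, that one query reveals $f$, and the adversary can then answer the stored query itself. The authors of [ACKM25] ask whether this obstacle extends to classes that cannot be learned from one copy, whether their guarantees survive fewer than $n$ qubits of memory, and whether their overhead can be reduced. We therefore study the following question:

> *Can an exponential quantum advantage be kept private from an unbounded adversary who controls the entire channel?*

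We show that it can, with only a constant-factor increase in the number of queries.

### 1.1 Our Contributions

#### 1.1.1 The Adversary Model

We use the general adversary of the impossibility result in [ACKM25, Section 5]. Each public query of the learner triggers one oracle call. Before and after that call, the adversary may act arbitrarily on the query register and on its own quantum memory.

Such an adversary can always take the first query for itself. For general tasks we therefore ask for cheat-sensitivity: the information obtained should be bounded by the probability $p_{\rm rej}$ that the learner rejects. For Simon's problem we obtain privacy in rejected runs as well.

#### 1.1.2 New Covert Learning Results

To each prior $\mu$ on functions we attach a *rerouting parameter* $\Gamma(\mu)\in[0,1]$ (Definition 3). It measures how well a query at a random point can be answered coherently by querying other points.

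**Theorem 1 (Covert Verifiable Phase States Against General Adversaries—Informal).** *There is an efficient protocol that produces $m$ phase states from $N=O(m\log(1/\delta)/\varepsilon)$ public queries and $O(N)$ private queries. For every $f$, it is perfectly complete and $(\varepsilon,\delta)$-sound against general adversaries. For $F\sim\mu$, the final state of every general adversary is within expected trace norm*
$$2p_{\rm rej}+2N\sqrt{\Gamma(\mu)}$$
*of an operator independent of $F$. The total number of queries is optimal up to a constant factor.*

In accepted runs, the term $2p_{\rm rej}$ can be lowered to $\eta\,p_{\rm rej}$ for any $\eta\in(0,1]$. This costs a factor $O(1/\eta)$ in public queries and $O(1/\eta^2)$ in private queries. For *arbitrary* concept classes, the protocol also retains both privacy guarantees of [ACKM25], and the ancilla-free guarantee no longer needs an i.i.d. assumption.

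The parity attack shows that some dependence on the prior is necessary. For linear classes we determine this dependence.

**Theorem 2 (Linear Classes—Informal).** *Let $F(x)=s\cdot c(x)$, where $s$ is uniform and $c$ is an injective binary feature map. Let $\alpha$ be the largest fraction of the image of $c$ that stays in the image under a nonzero translation. Then $\Gamma\le\alpha$. Conversely, an adversary with one qubit of memory causes leakage at least $\alpha/2$ in the accepted runs of every perfectly complete protocol whose first public query is uniformly distributed.*

Parities have $\alpha=1$, while polynomials of any degree at least two have $\alpha=2^{1-n}$. So the impossibility result does not extend to all classes. On the other hand, no positive bound on the adversary's memory gives privacy for all classes.

**Corollary 1 (Forrelation—Informal).** *Forrelation can be solved with error $\delta$ against general adversaries from $O(\log(1/\delta)/\eta)$ public and $O(\log(1/\delta)/\eta^2)$ private queries. Under the standard forrelated distribution, the leakage in accepted runs is at most $\eta$ plus an exponentially small term.*

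**Theorem 3 (Simon's Problem—Informal).** *Simon's problem can be solved with error $\delta$ against general adversaries from $N=O(n\log(1/\delta))$ public and $O(N)$ private queries. Counting both accepted and rejected runs, every general adversary has advantage $O(N^22^{-n/7})$ in deciding a random instance. The same bound holds for its probability of finding the period.*

The table compares the numbers of public queries.

| Task | [ACKM25], unidirectional | [ACKM25], i.i.d. ancilla-free (constant $\delta_{\rm leak}$) | This work, general (constant $\eta$) |
|---|---|---|---|
| $m$ phase states | $\tilde O(n^5m^6/(\delta^2\varepsilon^6))$ | $\tilde O(nm^2\log(1/\delta)/\varepsilon)$ | $O(m\log(1/\delta)/\varepsilon)$ |
| Forrelation | $\tilde O(n^5\log(1/\delta))$ | $\tilde O(n\log^2(1/\delta))$ | $O(\log(1/\delta))$ |
| Simon | $\tilde O(n^{11}\log(1/\delta))$ | $\tilde O(n^3\log^2(1/\delta))$ | $O(n\log(1/\delta))$ |

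#### 1.1.3 Algorithmic Ideas

**Verifiability.** As in [ACKM25], the learner queries the oracle on half of a maximally entangled pair. It tests most of the returned pairs and keeps the others. Our test accepts all states orthogonal to the correct one with the same probability. This lets us treat each round as either *good* or *bad*.

**Covertness in good rounds.** A good round acts on the adversary's memory by an operator $K_f$. We split $K_f$ according to whether the oracle was queried at the point held in the learner's reference register. In the part where it was, the oracle's phase goes to the learner, and the adversary is left with an operator $K$ independent of $f$. The other part is small when $\Gamma(\mu)$ is small. Nothing in this argument depends on the size of the memory.

**Covertness after a rejection.** For Simon's problem, the learner stops at the first failed test, so bad rounds are few. We replace $K_f$ by $K$ in all good rounds and obtain a low-degree polynomial in $f$. A potential argument shows that this polynomial is bounded for *every* $f$. Boundedness lets us prove both that the replacement is accurate on periodic functions and that the polynomial cannot detect a period.

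### 1.2 Related Work

**State Certification.** The protocols of [ACKM25] combine shadow overlap certification [HPS24] with a general reduction to the i.i.d. case [FKMO24]. More recent work removes the dependence on $n$ when certifying almost all states with few-qubit measurements [CLSW26]. Our soundness analysis follows Zhu and Hayashi [ZH19], who showed that such *homogeneous* tests give $\log(1/\delta)/\varepsilon$ scaling against adversarial sources. The reduction to classical sampling is in the spirit of [LC99], and our test is a coset version of the hidden matching measurement [BJK04]. Limits of cut-and-choose verification are studied in [WCK+25].

**Information and Disturbance.** Trade-offs between information and disturbance are known for one use of a Haar-random unitary [BCDP10]. They also underlie cheat-sensitive remote phase estimation [HMM17] and quantum private queries [GLM08], where the secret is the query rather than the oracle. The intuition that one query to a random oracle cannot serve two purposes is familiar from [BZ13, Zha19]. We are not aware of an earlier privacy proof against general adversaries in the model of [ACKM25].

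**Query Lower Bounds.** We use the hybrid argument [BBBV97] and the polynomial method [BBC+01]. Lemma 6 is a small-advantage form of the argument of Koiran, Nesme and Portier [KNP05].

### 1.3 Discussion and Outlook

**Priors.** Completeness and soundness hold for every function, but privacy against general adversaries is relative to a prior. For Simon's problem we use the prior of [ACKM25]. For forrelated pairs we use Aaronson's Gaussian distribution [Aar10], whereas [ACKM25] use the uniform distribution on all forrelated pairs. We do not know whether $\Gamma$ is small for the latter, so for that prior we only obtain privacy against the two restricted adversary classes.

**Resources.** Our test uses CNOT circuits, while the tests of [ACKM25] use single-qubit measurements. Our lower bound concerns private queries, and fewer public queries might suffice. We also leave open whether Forrelation admits negligible leakage in accepted runs at polynomial cost.

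## 2 Preliminaries

### 2.1 Notation

Let $D=2^n$ and $\phi_f(x)=(-1)^{f(x)}$. The phase oracle is $O_f=\sum_x\phi_f(x)|x\rangle\langle x|$. On a reference register $\mathsf R$ and a query register $\mathsf Q$, define
$$|\Omega\rangle=D^{-1/2}\sum_x|x,x\rangle,\qquad |\Omega_f\rangle=(I\otimes O_f)|\Omega\rangle,\qquad P=\sum_x|x,x\rangle\langle x,x|.$$
For an operator $U$ on $\mathsf{QA}$, we write $U_{yx}=\langle y|U|x\rangle$, which is an operator on $\mathsf A$. The symbol $\mathbb E_x$ denotes a uniform average. The fidelity of $\rho$ with $|\psi\rangle$ is $\langle\psi|\rho|\psi\rangle$, and the infidelity is one minus the fidelity.

### 2.2 Adversaries and Guarantees

**Definition 1 (General Adversary).** A general adversary has a register $\mathsf A$ of arbitrary finite dimension, with a fixed initial unit vector $a$. In round $t$, the learner sends $\mathsf Q$. Then a unitary $U_t$ on $\mathsf{QA}$, the oracle $O_f$ on $\mathsf Q$, and a unitary $V_t$ on $\mathsf{QA}$ are applied, in this order, and $\mathsf Q$ is returned. At the end, the adversary is told the learner's verdict and the round in which the learner stopped.

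By purification, this includes measurements, randomness and adaptivity. A unidirectional adversary has $U_t=I$ and, as in [ACKM25], is not told the verdict. An ancilla-free adversary has only classical memory, and acts on $\mathsf Q$ by unitaries and projective measurements.

**Definition 2 (Soundness and Leakage).** Let $p_{\rm acc}$ be the acceptance probability and $\rho_{\rm out}$ the output state conditioned on acceptance.

- A protocol is **$(\varepsilon,\delta)$-sound** if, for every $f$ and every general adversary, either $p_{\rm acc}\le\delta$ or $\rho_{\rm out}$ has fidelity at least $1-\varepsilon$ with $|\psi_f\rangle^{\otimes m}$.
- Let $\rho_f$ be the adversary's final state, and let $\rho_f^{\rm acc}$ be its subnormalized part on accepted runs. The **leakage** under a prior $\mu$ is
$$\mathrm{Leak}=\min_{\sigma\ge0}\ \mathbb E_{F\sim\mu}\|\rho_F^{\rm acc}-\sigma\|_1 .$$

The state $\rho_{\rm out}$ is averaged over the learner's coins, as in [ZH19] and as for the random permutation in [ACKM25]. Remark 1 treats finer conditioning. We write $p_{\rm rej}$ for the rejection probability averaged over $F\sim\mu$.

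We use two earlier results.

**Fact 1 ([ACKM25, Section 5.3]).** Suppose that half of a maximally entangled pair is sent as a query. An ancilla-free adversary that makes no measurement before the oracle call learns nothing about $F$ in that round. If it does measure before the call, the returned pair has average fidelity at most $1/2$ with the correct pair.

**Fact 2 ([Zha15, Section 3.1]).** A quantum algorithm with $T\ge1$ queries distinguishes a uniformly random function $\{0,1\}^n\to\{0,1\}^n$ from a uniformly random permutation with advantage $O(T^3/2^n)$.

## 3 Phase State Certification

### 3.1 Testing One Pair

Fix a power of two $q$ with $4\le q\le D/2$. (For larger $q$, the learner can read all of $f$ with $q$ private queries.) Put
$$\beta=\frac{D-q}{q(D-1)}\in\Big[\frac1{2q},\frac1q\Big].$$

**Algorithm 1: $\mathsf{Test}_q$ on a pair $\mathsf{RQ}$.**

1. Apply CNOTs from $\mathsf Q$ to $\mathsf R$ and measure $\mathsf R$. If the outcome is nonzero, pass with probability $\beta$, fail otherwise, and stop.
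2. Choose a uniformly random subspace $Z\le\mathbb F_2^n$ with $q$ elements. Measure which coset $C$ of $Z$ contains the value of $\mathsf Q$.
3. Query $f$ privately on $C$. Pass if and only if the projection of $\mathsf Q$ onto $q^{-1/2}\sum_{x\in C}\phi_f(x)|x\rangle$ succeeds.

**Lemma 1.** *$\mathsf{Test}_q$ uses at most $q$ private queries and $\mathrm{poly}(n,q)$ time. Its passing operator is $\beta I+(1-\beta)|\Omega_f\rangle\langle\Omega_f|$.*

*Proof.* Nonzero outcomes in Step 1 contribute $\beta(I-P)$. On the range of $P$, identify $|x,x\rangle$ with $|x\rangle$. The passing operator of Steps 2 and 3 has $(x,y)$ entry
$$\phi_f(x)\phi_f(y)\Pr[x\oplus y\in Z]/q.$$
On the diagonal this equals $1/q=\beta+(1-\beta)/D$. Off the diagonal it equals $\phi_f(x)\phi_f(y)$ times $\frac{q-1}{q(D-1)}=(1-\beta)/D$. This proves the formula.

Step 2 is a linear change of coordinates followed by a measurement of $n-\log_2q$ qubits. Step 3 removes $q$ known signs and measures the remaining qubits in the Hadamard basis. ∎

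### 3.2 Certification With Non-i.i.d. Copies

**Algorithm 2: Covert verifiable phase states.** The parameters are $m$, $q$ and an integer $L\ge q$.

1. Divide $N=mL$ rounds into $m$ blocks of length $L$. Privately choose one round from each block, uniformly and independently. Call the set of chosen rounds $J$.
2. In round $t$, prepare $|\Omega\rangle$, send $\mathsf Q$ to the public oracle, and wait for its return. If $t\in J$, keep the pair. Otherwise run $\mathsf{Test}_q$ on it.
3. Reject if any test failed. Otherwise accept, apply CNOTs from $\mathsf Q$ to $\mathsf R$ in each kept pair, and output the $m$ kept $\mathsf Q$ registers.

In the **early-stopping** variant, the learner rejects at the first failed test and makes no further queries. The two variants agree on accepted runs.

For $S\subseteq[N]$, let $\Pi_S$ project the pairs outside $S$ onto $|\Omega_f\rangle$ and the pairs in $S$ onto its orthogonal complement. We call the rounds in $S$ *bad* and the others *good*.

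By Lemma 1, for fixed $J$, the measurement operator of every pass/fail pattern is a linear combination of the $\Pi_S$. The adversary never acts on a pair after returning it. Consider the experiment in which every pair is first measured to be good or bad, tested good pairs pass, and tested bad pairs pass independently with probability $\beta$. This experiment reproduces the joint state of the test results and the adversary. It also reproduces the probability of accepting with all kept pairs good. Without early stopping, $S$ is independent of $J$.

Put
$$\lambda=\beta+\frac{1-\beta}{L}\le\frac2q\le\frac12 .$$

**Lemma 2.** *Let $w(S)$ be the probability that no round in $S$ fails, given that these rounds are bad. Then $w(S)\le\lambda^{|S|}$. Moreover, for $t\in S$,*
$$\Pr[\text{accept and }t\in J\mid S]\le\frac1L\min\Big\{\frac{w(S)}\beta,\ \lambda^{|S|-1}\Big\}.$$

*Proof.* A block with $j$ bad rounds has no failure with probability
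$$w_j=\Big(1-\frac jL\Big)\beta^j+\frac jL\beta^{j-1}=\beta^j\Big(1+j\,\frac{1-\beta}{\beta L}\Big).$$
Bernoulli's inequality gives $\beta^j\le w_j\le\lambda^j$, and $w(S)$ is the product of these factors over the blocks. Requiring $t\in J$ replaces the factor of the block containing $t$ by $\beta^{j-1}/L$. This is at most $w_j/(\beta L)$ and at most $\lambda^{j-1}/L$. ∎

## 4 Covert Verifiable Quantum Learning Against General Adversaries

### 4.1 A Single Round

Fix the adversary's unitaries $U,V$ for one round. For the analysis, we apply $O_f$ to the learner's register $\mathsf R$. This does not affect the adversary, and it turns the correct state $|\Omega_f\rangle$ into $|\Omega\rangle$. In this basis, the projectors $\Pi_S$ and the passing operator do not depend on $f$.

The round is described by the isometry from $\mathsf A$ to $\mathsf{RQA}$ given by
$$W_f=V(O_f\otimes O_f)U|\Omega\rangle=|\Omega\rangle\otimes K_f+B_f,$$
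where $K_f=\langle\Omega|W_f$ is the good part and $B_f=(I-|\Omega\rangle\langle\Omega|)W_f$ is the bad part. Define also
$$K=\langle\Omega|VPU|\Omega\rangle,\qquad \Delta_x(f)=\sum_{y\ne x}\phi_f(x)\phi_f(y)|y\rangle\langle y|,\qquad C_x(f)=\langle x|V\Delta_x(f)U|x\rangle .$$
The operators $K_f$, $K$ and $C_x(f)$ are contractions, and $K$ is independent of $f$.

**Lemma 3.** *For every $f$ and every vector $a$:*

1. $K_f-K=\mathbb E_x\,C_x(f)$.
2. $\|B_fa\|^2\le2\big(\|a\|^2-\|Ka\|^2\big)$.

*Proof.* Expanding gives
$$K_f=\frac1D\sum_{x,y}\phi_f(x)\phi_f(y)V_{xy}U_{yx}.$$
The terms with $y=x$ sum to $K$, which proves the first claim.

For the second, let $\chi=U(|\Omega\rangle\otimes a)$. Since $(O_f\otimes O_f)P=P$, we have
$$W_fa=VP\chi+V(O_f\otimes O_f)(I-P)\chi .$$
The component of $VP\chi$ orthogonal to $|\Omega\rangle$ has squared norm $\|P\chi\|^2-\|Ka\|^2$. The second summand has squared norm $\|a\|^2-\|P\chi\|^2$. Now apply $\|u+v\|^2\le2\|u\|^2+2\|v\|^2$. ∎

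**Definition 3 (Rerouting Parameter).** For a prior $\mu$, let
$$\Gamma(\mu)=\sup\ \mathbb E_{F\sim\mu}\|(K_F-K)a\|^2 .$$
The supremum is over all finite-dimensional $\mathsf A$, all unitaries $U,V$ and all unit vectors $a$.

The operator $K$ does not depend on $\mu$. Hence $\Gamma$ is convex in $\mu$, and conditioning $\mu$ on an event of probability $p$ increases $\Gamma$ by a factor of at most $1/p$.

For a unit vector $a$, the numbers $p_x(y)=\|U_{yx}a\|^2$ form a probability distribution over $y$. For any scalars $d_y$,
$$\Big\|\langle x|V\Big(\sum_yd_y|y\rangle\langle y|\Big)U|x\rangle a\Big\|^2\le\sum_y|d_y|^2p_x(y).\tag{1}$$

### 4.2 The Main Theorem

**Theorem 4 (Formal version of Theorem 1).** *Let $q$ be a power of two with $4\le q\le D/2$, let $L\ge q$, and let $N=mL$. Algorithm 2 has the following guarantees.*

- **Completeness:** *Without an adversary, it accepts and outputs $|\psi_f\rangle^{\otimes m}$ with probability 1.*
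- **Soundness:** *For every $f$ and every general adversary, the infidelity of $\rho_{\rm out}$ is at most*
$$\min\Big\{\frac{2q}{L}\log_2\frac1{p_{\rm acc}},\ \frac1{L\,p_{\rm acc}}\Big\}.\tag{2}$$
- **Privacy:** *For every prior $\mu$, the following hold.*
  - *(a) For every general adversary there is an operator $\sigma\ge0$, independent of $F$, with*
  $$\mathbb E\|\rho_F^{\rm acc}-\sigma\|_1\le\frac4q\,p_{\rm rej}+2N\sqrt{\Gamma(\mu)},\qquad \mathbb E\|\rho_F-\sigma\|_1\le2p_{\rm rej}+2N\sqrt{\Gamma(\mu)}.$$
  - *(b) The final state of a unidirectional adversary is independent of $F$.*
  - *(c) Suppose an ancilla-free adversary extracts information in each round with probability at least $\delta_{\rm leak}$, conditioned on its past. Then it is accepted with probability at most $e^{-N\delta_{\rm leak}/4}$.*
- **Efficiency:** *It makes $N$ public and at most $qN$ private queries, and runs in time $N\cdot\mathrm{poly}(n,q)$.*

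*In particular, for $\varepsilon\in(0,1)$ and $\delta\le1/2$, the choice $L=\lceil2q\log_2(1/\delta)/\varepsilon\rceil$ gives $(\varepsilon,\delta)$-soundness.*

Theorem 1 is the case $q=4$, and its refinement is the case $q=\Theta(1/\eta)$. Parts (b) and (c) give Privacy Versions 1 and 2 of [ACKM25, Definition 4], the latter once $N\ge4\ln(1/\delta)/\delta_{\rm leak}$.

*Proof.* **Completeness:** Every returned pair is $|\Omega_f\rangle$. It passes the test with certainty, and the final CNOTs map it to $|0^n\rangle|\psi_f\rangle$.

**Soundness:** Fidelity does not decrease under the final processing. So the infidelity is at most $\Pr[J\cap S\ne\emptyset\mid\text{accept}]$. By Lemma 2 and a union bound, this is at most $\mathbb E[\,|S|\mid\text{accept}]/(\beta L)$.

Since $w(S)\le2^{-|S|}$, we have $\mathbb E[2^{|S|}\mid\text{accept}]\le1/p_{\rm acc}$. Jensen's inequality gives $\mathbb E[\,|S|\mid\text{accept}]\le\log_2(1/p_{\rm acc})$. Together with $\beta\ge1/(2q)$, this proves the first bound in (2).

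For the second bound, Lemma 2 gives
$$\Pr[\text{accept and }J\cap S\neq\emptyset\mid S]\le|S|\,2^{1-|S|}/L\le1/L .$$

**Privacy:** (a) We give the operators of round $t$ the subscript $t$. Let $\Psi_t(f)=W_{t,f}\cdots W_{1,f}\,a$. Then
$$\rho_f^{\rm acc}=\sum_Sw(S)\operatorname{tr}_{\rm pairs}\big[\Pi_S\Psi_N\Psi_N^\dagger\Pi_S\big].$$
The term $S=\emptyset$ equals $b_fb_f^\dagger$, where $b_f=K_{N,f}\cdots K_{1,f}\,a$. The other terms are positive and have total trace at most $\lambda\Pr[S\neq\emptyset]$. The rejection probability is at least $(1-\lambda)\Pr[S\ne\emptyset]$. Averaging over $F$, we get
$$\mathbb E\|\rho_F^{\rm acc}-b_Fb_F^\dagger\|_1\le\frac\lambda{1-\lambda}\,p_{\rm rej}\le\frac4q\,p_{\rm rej}.$$

Let $b=K_N\cdots K_1a$ and $\sigma=bb^\dagger$. We have
$$b_f-b=\sum_{t=1}^NK_{N,f}\cdots K_{t+1,f}\,(K_{t,f}-K_t)\,K_{t-1}\cdots K_1a .$$
In each summand, the vector $K_{t-1}\cdots K_1a$ is independent of $f$ and has norm at most 1. The operators on the left are contractions. Definition 3 therefore gives $\mathbb E\|b_F-b\|\le N\sqrt{\Gamma(\mu)}$.

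Since $\|b_fb_f^\dagger-bb^\dagger\|_1\le2\|b_f-b\|$, the first inequality follows. The second follows because $\rho_F-\rho_F^{\rm acc}$ is positive with expected trace $p_{\rm rej}$.

(b) The learner sends $N$ fresh halves of maximally entangled pairs, whatever the test results are. Each one leaves the oracle maximally mixed and uncorrelated with $F$ and $\mathsf A$.

(c) Condition on the adversary's classical record and on which earlier rounds were bad. By Fact 1, the adversary measures before the next oracle call with probability at least $\delta_{\rm leak}$. So the next round is bad with probability at least $\delta_{\rm leak}/2$. Hence
$$p_{\rm acc}\le\mathbb E\,2^{-|S|}\le(1-\delta_{\rm leak}/4)^N .$$

**Efficiency:** This follows from Lemma 1. ∎

**Remark 1.** One may wish to condition the output on more than the verdict, for example on all of the learner's coins. The second bound in (2) and Markov's inequality show that, under any such conditioning, the probability of accepting with infidelity above $\varepsilon$ is at most $1/(L\varepsilon)$. So $O(m/(\varepsilon\delta))$ queries suffice under this stricter reading.

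The query complexity is optimal even without any privacy requirement.

**Proposition 1.** *Fix $m$, $\varepsilon\in(0,1/16]$ and $\delta\in(0,1/10]$, and let $n$ be sufficiently large. Consider an $(\varepsilon,\delta)$-sound protocol for the class of all Boolean functions that accepts with probability at least $1/2$ when there is no adversary. It makes at least $\frac m{8\varepsilon}\ln\frac1{5\delta}$ private queries in the worst case.*

*Proof.* Suppose it makes at most $r$ private queries, where $r$ is below the stated bound. Let $\theta=4\varepsilon/m\le1/4$. Let the values of $F$ be independent, each equal to 1 with probability $\theta$.

Soundness applies to every pair of a function and an adversary. We may therefore pair $F$ with the adversary that applies $O_F$ to every response. The public oracle then acts as the identity. Comparing with an undisturbed run on the zero function shows that the overall acceptance probability $p$ is at least $\frac12(1-\theta)^r$.

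Let $\tau$ record the private queries, their answers and the verdict. Given an accepting $\tau$, the output state $\sigma_\tau$ is independent of $F$, and the unqueried values of $F$ keep their original distribution.

Call $F$ *close* if $\sigma_\tau$ has fidelity at least $1-2\varepsilon$ with $|\psi_F\rangle^{\otimes m}$. By the triangle inequality for trace distance, two close functions satisfy $|\langle\psi_F|\psi_{F'}\rangle|^{2m}\ge1-8\varepsilon$. Now draw $F$ and $F'$ independently given $\tau$. By Chebyshev's inequality, uniformly in $\tau$, this overlap converges in probability as $n\to\infty$ to
$$(1-2\theta)^{4m}\le e^{-32\varepsilon}<1-8\varepsilon .$$
Hence $F$ is close with probability $o(1)$.

Let $X$ be the minimum of $2\varepsilon$ and the infidelity of $\sigma_\tau$ on accepted runs, and let $X=0$ on rejected runs. We have shown that $\mathbb EX\ge2\varepsilon(p-o(1))$. Soundness, applied to each value of $F$, gives $\mathbb EX\le\varepsilon p+2\varepsilon\delta$. Thus $p\le2\delta+o(1)$. For large $n$ we obtain $e^{-2\theta r}\le(1-\theta)^r\le5\delta$, which contradicts the choice of $r$. ∎

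For computational tasks, we amplify by majority vote, as in [ACKM25, Section 5.2].

**Corollary 2.** *Suppose that a promise problem has a unique answer, which an algorithm $A$ finds from $m_0$ copies of $|\psi_f\rangle$ with error at most $1/64$. Let $\ell=\lceil\log_2(1/\delta)\rceil$. Run either variant of Algorithm 2 with $m=\ell m_0$ and $L=\max\{q,64\}$. On acceptance, apply $A$ to $\ell$ groups of $m_0$ copies and output a most frequent answer.*

*Without an adversary, this procedure always accepts. Against any general adversary, it accepts with a wrong answer with probability at most $\delta$.*

*Proof.* Let $M$ be the measurement operator for a wrong answer of $A$, and let $\Lambda$ project onto $|\psi_f\rangle^{\otimes m}$. Then
$$M\le2\Lambda M\Lambda+2(I-\Lambda)\le\tfrac1{32}I+2(I-\Lambda).$$
Let $G$ be the operator, on the $m_0L$ pairs of one group, for the event that the group's tests pass and $A$ errs. The proof of (2) applies to an arbitrary state of these pairs. Therefore $\|G\|\le1/32+2/L\le1/16$.

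Different groups use disjoint registers and independent coins. Hence any $j$ specified groups all pass and err with probability at most $\|G^{\otimes j}\|\le16^{-j}$. A wrong output requires at least $\ell/2$ such groups. This has probability at most $2^\ell16^{-\ell/2}\le\delta$. ∎

The post-processing is private and does not change the verdict, so it does not affect privacy.

### 4.3 Which Priors Can Be Hidden

Let $c:\{0,1\}^n\to\mathbb F_2^k$ be injective, and let $\mu_c$ be the law of $f_s(x)=s\cdot c(x)$ for uniform $s$. For $r\ne0$, define
$$A_r=\{x:\ c(x)\oplus r\in\operatorname{im}c\},\qquad\alpha=\max_{r\ne0}|A_r|/D .$$
Let $\pi_r$ be the involution that satisfies $c(\pi_rx)=c(x)\oplus r$ on $A_r$ and fixes all other points.

**Theorem 5 (Formal version of Theorem 2).**

1. *We have $\Gamma(\mu_c)\le\alpha$.*
2. *Consider a learner that always accepts when there is no adversary, and whose first public query has uniform computational-basis distribution for every $f$. An adversary with one qubit of memory achieves $\mathrm{Leak}\ge\alpha/2$.*
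3. *If $\alpha=1$, this adversary learns an unbiased bit of $F$, without any disturbance, from every learner that makes a public query.*

*Proof.* (1) Each pair $x\ne y$ determines a nonzero $r=c(x)\oplus c(y)$. Lemma 3 gives
$$(K_{f_s}-K)a=\sum_{r\ne0}(-1)^{s\cdot r}\,\frac1D\sum_{x\in A_r}V_{x,\pi_rx}U_{\pi_rx,x}\,a .$$
By Parseval's identity and Cauchy–Schwarz, the mean squared norm is at most
$$\sum_{r\ne0}\frac{|A_r|}{D^2}\sum_{x\in A_r}p_x(\pi_rx)\le\frac\alpha D\sum_{x,y}p_x(y)=\alpha .$$

(2) Choose $r$ attaining $\alpha$. The adversary prepares a qubit in $|+\rangle$. In the first round, controlled on this qubit, it applies $\pi_r$ before and after the oracle call. It then measures the qubit in the Hadamard basis and does nothing further.

The operator $\pi_rO_{f_s}\pi_r$ equals $O_{f_s}$ with an extra phase $(-1)^{s\cdot r}$ on $A_r$. If $s\cdot r=0$, the event "accept and outcome $+$" has probability 1. If $s\cdot r=1$, it has probability at most $1-\alpha$. The two cases are equally likely. The triangle inequality then gives $\mathbb E\|\rho_F^{\rm acc}-\sigma\|_1\ge\alpha/2$ for every $\sigma$.

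(3) If $\alpha=1$, the extra phase acts only on the control qubit. The measurement reveals $s\cdot r=f_s(x)\oplus f_s(\pi_rx)$. ∎

**Remark 2 (Examples).** Let $c$ list the monomials of degree at most $d$, where $d\ge2$, with or without the constant monomial. For $x\ne y$, the vector $c(x)\oplus c(y)$ determines $z=x\oplus y$ and all the values $z_ix_j\oplus z_jx_i$. Choose $i$ with $z_i=1$ and order the pair so that $x_i=0$. These values then determine $x$, so $\alpha=2/D$. This covers random polynomials and uniformly random functions.

In particular, a quadratic form can be learned from $O(n)$ phase states by Bell sampling [Mon17], whereas classical queries require $\Omega(n^2)$ by counting. Corollary 2 preserves even this polynomial advantage.

In contrast, the class of functions $s_1x_1\oplus g(x_2,\dots,x_n)$, with $g$ arbitrary, has $\alpha=1$. It cannot be hidden, although learning it takes exponentially many copies.

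For nonlinear priors we use the following criterion.

**Lemma 4 (Resampling Criterion).** *Let $F\sim\mu$ be determined by a random seed $\omega$. Suppose that for each $x$ there is a function $F^x\sim\mu$, jointly distributed with $\omega$, such that:*

- *(R1) for every $y$, we have $\mathbb E_x\Pr[F^x(y)\ne F(y)]\le\gamma$;*
- *(R2) for every $x\ne y$, we have $\mathbb E\big[\,\mathbb E[\phi_{F^x}(x)\phi_{F^x}(y)\mid\omega]^2\big]\le\gamma$.*

*Then $\Gamma(\mu)\le4\sqrt\gamma$.*

*Proof.* Let $e_x(f)=C_x(f)a$ and $e(f)=\mathbb E_xe_x(f)$. All of these vectors have norm at most 1. Since $F^x\sim\mu$,
$$\mathbb E\|e(F)\|^2=\mathbb E_x\mathbb E\langle e(F^x),e_x(F^x)\rangle\le\mathbb E_x\mathbb E\big\|\mathbb E[e_x(F^x)\mid\omega]\big\|+\mathbb E_x\mathbb E\|e(F^x)-e(F)\| .$$
For the inequality, we wrote $e(F^x)=e(F)+(e(F^x)-e(F))$ and used that $\omega$ determines $e(F)$.

The vector $e_x(f)$ is linear in $\Delta_x(f)$. So (1) and (R2) bound the first term by $\sqrt\gamma$. For the second term, convexity and (1) give
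$$\|e(F^x)-e(F)\|^2\le\mathbb E_z\sum_yp_z(y)\,\big|\phi_{F^x}(z)\phi_{F^x}(y)-\phi_F(z)\phi_F(y)\big|^2 .$$
By (R1), the right side has mean at most $8\gamma$. Hence $\mathbb E\|e(F)\|^2\le(1+\sqrt8)\sqrt\gamma$. ∎

## 5 Applications

In both applications, Algorithm 2 runs on a Boolean function of $2n$ bits.

### 5.1 Covert Verifiable Forrelation

Let $H$ be the $n$-qubit Hadamard transform and $\Phi(f,g)=\langle\psi_f|H|\psi_g\rangle$. The Forrelation problem [Aar10, AA15] asks whether (i) $|\Phi|\le1/100$ or (ii) $\Phi\ge3/5$. As in [ACKM25], the oracles are for $h(x,u)=f(x)\oplus g(u)$.

Aaronson's distribution $\mathcal G$ draws a standard Gaussian vector $v\in\mathbb R^{2^n}$ and sets $\phi_f=\operatorname{sgn}(v)$ and $\phi_g=\operatorname{sgn}(Hv)$. Let $\mu_{\rm For}$ be the equal mixture of the uniform distribution conditioned on (i) and $\mathcal G$ conditioned on (ii).

**Corollary 3 (Formal version of Corollary 1).** *Let $n\ge15$, $\delta\le1/2$ and $2^{-n}\le\eta\le1$. There is an efficient algorithm for Forrelation with $N=O(\log(1/\delta)/\eta)$ public and $O(N/\eta)$ private queries that satisfies:*

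- **Completeness:** *Without an adversary, it accepts every promised instance and is correct with probability at least $1-\delta$.*
- **Soundness:** *For every promised instance and every general adversary, it accepts with a wrong answer with probability at most $\delta$.*
- **Privacy:** *Under $\mu_{\rm For}$, every general adversary has $\mathrm{Leak}\le\eta\,p_{\rm rej}+O(N2^{-n/8})$.*

*Proof.* **Completeness and soundness:** A constant number of swap tests between $|\psi_f\rangle$ and $H|\psi_g\rangle$ solves the problem with error $1/64$. Apply Corollary 2, taking $q$ to be the least power of two that is at least $4/\eta$.

**Privacy:** By Theorem 4, it suffices to prove $\Gamma(\mu_{\rm For})=O(2^{-n/4})$.

Write $\mathbf e_x$ for a standard basis vector. Uniform pairs $(f,g)$ form the linear class with $c(x,u)=(\mathbf e_x,\mathbf e_u)$. A nonzero translation restricts $x$ or $u$ to at most two values, so $\alpha\le2^{1-n}$. Since $\mathbb E\Phi^2=2^{-n}$, case (i) has probability at least $1/2$. The conditioned distribution therefore has $\Gamma\le2^{2-n}$.

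For $\mathcal G$, put $\kappa=2^{-n/2}$. Recall that two standard Gaussians with correlation $\varrho$ have different signs with probability $\arccos(\varrho)/\pi\le\sqrt{(1-\varrho)/2}$. The product of their signs has mean $\frac2\pi\arcsin\varrho$.

We apply Lemma 4 with seed $v$. Given $(x,u)$, replace the component of $v$ in $\operatorname{span}(\mathbf e_x,H\mathbf e_u)$ by a fresh Gaussian. This defines $(f',g')\sim\mathcal G$. For $y\ne x$, the projection of $\mathbf e_y$ onto this plane has squared norm $1/(2^n-1)$. Hence $\Pr[f'(y)\ne f(y)]\le\kappa$. Likewise, $\Pr[g'(z)\ne g(z)]\le\kappa$ for $z\ne u$. So (R1) holds with bound $2(\kappa+2^{-n})\le4\kappa$.

For (R2), fix $(y,z)\ne(x,u)$ and write $\phi_{h'}(x,u)\phi_{h'}(y,z)=XY$. Here $X$ contains the factor $\phi_{f'}(x)$ if $y\ne x$ and the factor $\phi_{g'}(u)$ if $z\ne u$. The variable $Y$ contains the corresponding factors at $y$ and $z$.

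The variable $X$ depends only on the fresh Gaussian, and $|\mathbb EX|\le\frac2\pi\arcsin\kappa\le\kappa$. The variable $Y$ agrees with a sign determined by $v$, except with probability $2\kappa$. Thus $\mathbb E[XY\mid v]$ has $L^2$ norm at most $\kappa+\sqrt{8\kappa}\le4\sqrt\kappa$. Lemma 4 with $\gamma=16\kappa$ gives $\Gamma(\mathcal G)\le16\cdot2^{-n/4}$.

Finally, $\mathbb E_{\mathcal G}\Phi=\frac2{\pi\kappa}\arcsin\kappa\ge2/\pi$ and $\Phi\le1$. So case (ii) has probability at least $(2/\pi-3/5)/(2/5)>0.09$ under $\mathcal G$. Conditioning and convexity finish the proof. ∎

For Forrelation, privacy cannot extend to rejected runs. An adversary that replaces the first query obtains $|\psi_f\rangle|\psi_g\rangle$, and one swap test gives it a constant advantage.

### 5.2 Covert Verifiable Simon's Algorithm

Now let $f:\{0,1\}^n\to\{0,1\}^n$. Simon's problem [Sim97] promises that $f$ is either one-to-one or two-to-one with a period $s\ne0$. Let $\mu_0$ and $\mu_1$ be the uniform distributions on these two cases.

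Hadamard gates on the answer register turn the quantum membership oracle into the phase oracle with
$$\phi_f(x,u)=(-1)^{u\cdot f(x)} .$$
Both parties can apply these gates, so we work with this phase oracle.

**Theorem 6 (Formal version of Theorem 3).** *Let $n\ge2$ and $\delta\le1/2$. There is an efficient algorithm for Simon's problem with at most $N=O(n\log(1/\delta))$ public and $4N$ private queries that satisfies:*

- **Completeness:** *Without an adversary, it accepts every promised instance. With probability at least $1-\delta$ it outputs the period, taken to be $0$ if $f$ is one-to-one.*
- **Soundness:** *For every promised instance and every general adversary, it accepts with a wrong answer with probability at most $\delta$.*
- **Privacy:** *For every general adversary,*
$$\big\|\mathbb E_{F\sim\mu_0}\rho_F-\mathbb E_{F\sim\mu_1}\rho_F\big\|_1=O(N^22^{-n/7}).$$
*Under $\mu_1$, the adversary outputs the period with probability $O(N^22^{-n/7})$.*

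For constant $\delta$, this matches the $\Omega(n)$ lower bound that holds without any adversary [KNP05].

We need two lemmas. Say that a scalar-, vector- or operator-valued function of $f$ has *degree at most $d$* if it is a sum of functions that each depend on at most $d$ values of $f$.

Define $\nu_j$ by choosing a uniformly random $j$-dimensional subspace $Z\le\mathbb F_2^n$ and assigning independent uniform values to its cosets. In particular, $\nu_0$ is uniform over all functions.

The first lemma bounds rerouting when the adversary's memory already depends on $f$.

**Lemma 5.** *If the vector $v(f)$ has degree at most $d$, then for all $U,V$,*
$$\mathbb E_{\nu_0}\|(K_F-K)v(F)\|^2\le9(d+2)2^{-n}\,\mathbb E_{\nu_0}\|v(F)\|^2 .$$

*Proof.* All norms and inner products in this proof are in $L^2(\nu_0)$. Let $T_x$ be the orthogonal projection that averages over the value $f(x)$. Every Fourier character occurring in $v$ involves at most $d$ values of $f$. Hence $\sum_x\|(I-T_x)v\|^2\le d\|v\|^2$, and so
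$$\mathbb E_x\|(I-T_x)v\|\le\sqrt{d2^{-n}}\,\|v\| .\tag{3}$$

Let $e_{x,u}=C_{(x,u)}v$ and $e=\mathbb E_{x,u}e_{x,u}=(K_F-K)v$. Then $\|e_{x,u}\|\le\|v\|$, and $e$ has degree at most $d+2$.

Suppose $u\ne0$. The nonzero entries of $\Delta_{(x,u)}$ are $(-1)^{u\cdot f(x)+u'\cdot f(y)}$ with $(y,u')\ne(x,u)$. Each of them averages to zero over $f(x)$, both when $y\ne x$ and when $y=x$. Thus $T_xC_{(x,u)}=0$. Since $T_xv$ does not depend on $f(x)$, it follows that
$$\|T_xe_{x,u}\|=\big\|T_x\big(C_{(x,u)}(I-T_x)v\big)\big\|\le\|(I-T_x)v\| .$$

The case $u=0$ has probability $2^{-n}$. Applying (3) to $v$ and to $e$, we obtain
$$\|e\|^2=\mathbb E_{x,u}\big[\langle e,T_xe_{x,u}\rangle+\langle(I-T_x)e,e_{x,u}\rangle\big]\le\|e\|\,\|v\|\Big(\sqrt{d2^{-n}}+2^{-n}+\sqrt{(d+2)2^{-n}}\Big).$$
The last factor is at most $3\sqrt{(d+2)2^{-n}}$. ∎

**Lemma 6 (after [KNP05]).** *If $Y$ has degree at most $d$ and $0\le Y(f)\le1$ for every $f$, then $|\mathbb E_{\nu_1}Y-\mathbb E_{\nu_0}Y|\le2^{d+3-n}$.*

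*Proof.* We may assume $1\le d<n$. Consider a summand of $Y$ that depends on $f(x_1),\dots,f(x_d)$, and let $X=\operatorname{span}(x_1,\dots,x_d)$. Its expectation given $Z$ depends only on $Z\cap X$. By Möbius inversion, that expectation is a linear combination of the indicators of $X'\subseteq Z$, for subspaces $X'\le X$. Under $\nu_j$,
$$\Pr[X'\subseteq Z]=\prod_{i=0}^{\dim X'-1}\frac{2^j-2^i}{2^n-2^i}.$$
So there is a polynomial $y$ of degree at most $d$ with $\mathbb E_{\nu_j}Y=y(2^j)$ for $0\le j\le n$.

Let $g(z)=(y(z)-y(1))/(z-1)$, which has degree less than $d$. At the points $z_i=2^{n-d+i}$, for $1\le i\le d$, we have $|g(z_i)|\le2/z_i$. Lagrange interpolation gives
$$|y(2)-y(1)|=|g(2)|\le\sum_{i=1}^d\frac2{z_i}\prod_{l\ne i}\frac1{|1-2^{i-l}|}.$$
The factors with $l<i$ are at most 1. The factors with $l>i$ have product at most $\prod_{r\ge1}(1-2^{-r})^{-1}<4$. Since $\sum_i1/z_i\le2^{d-n}$, the claim follows. ∎

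*Proof of Theorem 6.* **Completeness and soundness:** Measuring the $x$ register of a phase state in the Hadamard basis gives a uniform element of $s^\perp$. A list of $n+6$ such samples fails to span $s^\perp$ with probability at most $1/64$. Apply Corollary 2 with $m_0=n+6$ and $q=4$, using the **early-stopping** variant.

**Privacy:** We may assume $N^22^{-n/7}\le1$. For the first claim, fix a final binary measurement of the adversary and let $Y(f)$ be the probability of outcome 1. For the second, let $Y(f)$ be the probability that the adversary outputs some $s'\ne0$ with $f(s')=f(0)$. This second probability vanishes under $\mu_0$. In both cases, it suffices to bound $|\mathbb E_{\mu_0}Y-\mathbb E_{\mu_1}Y|$.

The whole experiment is a quantum algorithm with $O(N)$ queries. By Fact 2, we may replace $\mu_0$ by $\nu_0$ at cost $O(N^3/2^n)$. We may also replace $\mu_1$ by $\nu_1$ at this cost. To see this, write $f(x)=g(\min\{x,x\oplus s\})$ with $s\neq0$ uniform, and switch $g$ from a random permutation to a random function. It remains to compare $\nu_0$ with $\nu_1$. Put $k=\lfloor n/7\rfloor$.

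*Step 1: Few rounds are bad.* Let $\tau\le N$ denote rejection in round $\tau$, and let $\tau=N+1$ denote acceptance. Vectors with index $N+1$ are understood to have index $N$. With $\Psi_t$ as in the proof of Theorem 4,
$$Y(f)=\sum_{\tau=1}^{N+1}\big\langle\Psi_\tau,\ (G_\tau\otimes M_\tau(f))\,\Psi_\tau\big\rangle .\tag{4}$$
Here $G_\tau$ is the learner's measurement operator for outcome $\tau$. It is a linear combination of the projectors $\Pi_S$ on the pairs returned so far, and it is independent of $f$. The operator $M_\tau(f)$ describes the adversary's success and has degree at most 2. Both operators lie between $0$ and $I$.

Let $\Pi_{\le k}=\sum_{|S|\le k}\Pi_S$ and $u_t=\Pi_{\le k}\Psi_t$. Replacing $\Psi_\tau$ by $u_\tau$ in (4) removes only runs with more than $k$ bad rounds up to the stopping time. In such a run, none of the first $k$ bad rounds failed.

We can generate the stopping time by first sampling $S$ for all $N$ rounds and then drawing $J$ and the test coins. Lemma 2, applied to the first $k$ elements of $S$, shows that the replacement changes (4) by at most $2^{-k}$.

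*Step 2: A bounded low-degree substitute.* Define $v_0=a$ and
$$v_t=\Pi_{\le k}\big(|\Omega\rangle\otimes K_t+B_{t,f}\big)v_{t-1}.$$
The operators $K_t$ and $\Pi_{\le k}$ are independent of $f$, and $B_{t,f}$ has degree at most 2. Every surviving term contains at most $k$ factors $B_{t,f}$. Therefore $v_t$ has degree at most $2k$.

Let $v_{t,j}$ be the component of $v_t$ with exactly $j$ bad rounds. Put
$$d_{t,j}=\|v_{t-1,j}\|^2-\|K_tv_{t-1,j}\|^2\ge0,\qquad d_{t,-1}=0 .$$
The good and bad parts of round $t$ are orthogonal. So Lemma 3 gives, for $0\le j\le k$,
$$\|v_{t,j}\|^2\le\|v_{t-1,j}\|^2-d_{t,j}+2d_{t,j-1}.$$
Multiply by $2^{-j}$ and sum over $j$. The terms $d_{t,j}$ telescope, which shows that $\sum_{j\le k}2^{-j}\|v_{t,j}\|^2$ is nonincreasing in $t$. Its initial value is 1. Hence
$$\|v_t(f)\|^2\le2^k\qquad\text{for every }f\text{ and }t.\tag{5}$$

*Step 3: The substitute is accurate under both distributions.* Let
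$$R_t(f)=\|(K_{t,f}-K_t)v_{t-1}(f)\|^2 .$$
Since $u_t=\Pi_{\le k}W_{t,f}u_{t-1}$, we have
$$u_t-v_t=\Pi_{\le k}\Big(W_{t,f}(u_{t-1}-v_{t-1})+|\Omega\rangle\otimes(K_{t,f}-K_t)v_{t-1}\Big).$$
It follows that $\|u_t-v_t\|\le\sum_{i\le t}\sqrt{R_i}$.

By Lemma 5 and (5), $\mathbb E_{\nu_0}R_t\le18(k+1)2^{k-n}$. The function $R_t$ has degree at most $4k+4$. It takes values in $[0,2^k]$, by (5) and because $\|K_{t,f}-K_t\|\le1$ by Lemma 3. Lemma 6 then gives
$$\mathbb E_{\nu_1}R_t\le\mathbb E_{\nu_0}R_t+2^{5k+7-n}\le2^{5k+8-n}.$$
Consequently, under each of $\nu_0$ and $\nu_1$,
$$\big(\mathbb E\|u_t-v_t\|^2\big)^{1/2}\le\xi:=16N2^{-n/7}.$$

*Step 4: Comparison.* Define $\tilde Y$ by (4) with $v_\tau$ in place of $\Psi_\tau$. It has degree at most $4k+2$ and takes values in $[0,(N+1)2^k]$. By Lemma 6,
$$|\mathbb E_{\nu_0}\tilde Y-\mathbb E_{\nu_1}\tilde Y|\le(N+1)2^{5k+5-n}.$$

If $\|X\|\le1$ and $\|u\|\le1$, then $|\langle u,Xu\rangle-\langle v,Xv\rangle|\le2\|u-v\|+\|u-v\|^2$. Steps 1 and 3 therefore give, under each distribution,
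$$\mathbb E|Y-\tilde Y|\le2^{-k}+(N+1)(2\xi+\xi^2).$$
Since $\xi\le16$ and $k=\lfloor n/7\rfloor$, each of these errors is $O(N^22^{-n/7})$. So is the cost $O(N^3/2^n)$ of applying Fact 2. ∎
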